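\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Bounds for the Median-of-Means Tournament\\ in Every Non-Positive Curvature Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median-of-means estimator combines blocks of which only a majority is reliable. On the line, no point beats the median in a majority of the blocks. In other spaces every point may be beaten. We determine how badly, for all spaces of non-positive Alexandrov curvature, including singular and infinite-dimensional ones. Under the squared distance there is always a point that cannot be strictly defeated by the fraction $3/4$, in the sense of Yun and Park. The critical fraction of a given space takes only two values: it is $1$ for trees and $3/4$ for every other space. Accordingly, the smallest factor that the median step must lose is $1$ for trees and $2/\sqrt3$ otherwise. If the curvature is at most $-\kappa<0$, the minimal defeating radius of any set of block estimates is at most $(\log 3)/\sqrt\kappa$, and this is sharp. For each fixed fraction below $3/4$, an undefeated point can be computed in polynomial time from distances and geodesics. Since singular spaces cannot be linearized, the proof studies an extremal configuration over all such spaces at once.
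\end{abstract}

\section{Introduction}

Let $P$ be a probability measure with finite second moment on a metric space $(\cM,d)$. Its Fr\'echet mean $x^*$ minimizes $x\mapsto\int d(x,y)^2\,\mathrm dP(y)$. When $P$ is heavy-tailed, a standard way to estimate $x^*$ is to split the sample into $k$ blocks and to let the blocks vote \cite{NY}. This paper is about the voting step in spaces of global non-positive curvature (NPC). These include
\begin{itemize}
\item Hilbert spaces and the Wasserstein space over the line;
\item hyperbolic spaces and positive definite matrices with the affine-invariant metric;
\item singular spaces, such as spaces of phylogenetic trees and Euclidean buildings.
\end{itemize}

Lugosi and Mendelson \cite{LM} organized the vote in $\R^D$ as a tournament, in which one point defeats another if it fits most blocks better. Yun and Park \cite{YP} carried the tournament over to NPC spaces. Their geometric-median-of-means minimizes the \emph{defeating radius}, the largest distance to a defeating point. They also introduced \emph{defeat by a fraction} $\rho$, which asks the challenger to reduce the loss by the factor $\rho$ in most blocks. They observed that for small $\rho$ some points may not be defeated at all, and they asked for an efficient algorithm in general NPC spaces. Their work raises three questions. For which $\rho$ must an undefeated point exist? How does the answer depend on the curvature and the dimension? Can such a point be found efficiently?

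The first question is tied to an older one. Suppose that more than half of the estimates $Z_1,\dots,Z_k$ lie within an unknown distance $r$ of an unknown target. One wants a point within $Cr$ of the target, with $C$ as small as possible. Hsu and Sabato \cite{HS} obtain $C=3$ and $C=2$ by two procedures that work in general metric spaces. If the proportion of bad estimates is at most $\alpha$, the geometric median gives $C=(1-\alpha)/\sqrt{1-2\alpha}$. This is due to Minsker \cite{Min} for Hilbert spaces and to Kim, Park and Bhattacharya \cite{KPB} for NPC spaces. That factor equals $2/\sqrt3$ at $\alpha=1/3$ and diverges as $\alpha\to1/2$.

For blocks of size one, undefeated points are known in spatial voting as $\beta$-plurality points, with $\beta=\sqrt\rho$. Aronov, de Berg, Gudmundsson and Horton \cite{ABGH} proved that the critical value in the Euclidean plane is $\beta=\sqrt3/2$. Filtser and Filtser \cite{FF} obtained $\beta\ge0.557$ in every Euclidean dimension and conjectured that the planar value persists. For general metric spaces they proved $\beta\ge\sqrt2-1$ and showed that no bound above $1/2$ is possible. See \cite{KP,CDO} for later work on that setting.

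We answer the first two questions for every NPC space, and the third for every $\rho<3/4$.
\begin{itemize}
\item Any collection of blocks has a point that is not strictly defeated by the fraction $3/4$ (Theorem~\ref{thm:undefeated}). Hence the factor $2/\sqrt3$ is attainable with a bare majority.
\item These constants are optimal in \emph{each} NPC space other than a tree. In a tree both equal $1$ (Theorem~\ref{thm:dichotomy}).
\item Strictly negative curvature helps at large scales. Under curvature at most $-\kappa$, the minimal defeating radius of the block estimates is at most $(\log3)/\sqrt\kappa$, whatever the data and the dimension (Theorem~\ref{thm:hyperbolic}). No such bound exists in the Euclidean plane.
\item For fixed $\rho<3/4$, an undefeated point is computable in polynomial time (Theorem~\ref{thm:algorithm}).
\end{itemize}

In Euclidean space the first statement gives the value conjectured in \cite{FF}. Our main concern is the general case, which does not reduce to the Euclidean one by linearization. On a manifold one can pass to a tangent space. In contrast, there are NPC cones, carrying measures with barycenter at the vertex, for which every norm-preserving $1$-Lipschitz map into a Hilbert space moves the mean away from the origin \cite{IN,Kon}. We get around this by splitting off one line at a time from an extremal configuration. This forces its Lagrange multipliers to form a weighted symmetric design, and the constant $3/4$ then follows from an elementary inequality.

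Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:variance} presents the variance inequality on which the other results rest. Section~\ref{sec:undefeated} treats undefeated points, and Section~\ref{sec:mom} treats estimation and computation. Proofs are in the Appendix.

\section{Setting}\label{sec:setting}

An NPC space is a complete geodesic metric space in which every function $F=d(\cdot,z)^2$ satisfies the \emph{CN inequality}
\begin{equation}\label{CN}
F(\gamma_t)\le(1-t)F(\gamma_0)+tF(\gamma_1)-t(1-t)\,d(\gamma_0,\gamma_1)^2
\end{equation}
along every geodesic $\gamma:[0,1]\to\cM$. We assume no entropy bound, local compactness or lower curvature bound. Separability is assumed only when random elements appear. Balls $B(c,r)$ are closed. An NPC space is a \emph{tree} if it has no subset homeomorphic to a circle.

A \emph{block} is a non-empty finite list of points of $\cM$. For blocks $\cB_1,\dots,\cB_k$ put
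\[
F_j(x)=\frac1{|\cB_j|}\sum_{X\in\cB_j}d(x,X)^2 .
\]

\begin{definition}
Let $0<\rho\le1$. As in \cite{YP}, $y$ \emph{defeats $x$ by fraction $\rho$} if $F_j(y)\le\rho F_j(x)$ for more than $k/2$ indices $j$. The supremum of $d(x,y)$ over such $y$ is the \emph{defeating radius} $r_{\rho,x}$, with $\sup\emptyset=0$. The defeat is \emph{strict} if $F_j(y)<\rho F_j(x)$ for more than $k/2$ indices. We call $x$ \emph{$\rho$-undefeated} if no point strictly defeats it by fraction $\rho$.
\end{definition}

For a list of points $Z_1,\dots,Z_k$, these terms refer to the blocks $\{Z_j\}$. The $\rho$-geometric-median-of-means of \cite{YP} is any minimizer of $r_{\rho,x}$. If $r_{\rho,x}=0$, then $x$ is $\rho$-undefeated. Conversely, if $x$ is $\rho'$-undefeated for some $\rho'>\rho$, then $r_{\rho,x}=0$. Indeed, a point $y$ defeating $x$ by fraction $\rho$ must then have $F_j(y)=F_j(x)=0$ for some $j$, so that $y=x$.

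\begin{example}\label{ex:triangle}
In the plane, let $c_1,c_2,c_3$ be the cube roots of unity, and let $Z_1,Z_2,Z_3$ be the midpoints of the sides of their triangle. Each ball $B(c_i,\sqrt3/2)$ contains two of the $Z_j$. Every point is at distance at least $1$ from some $c_i$. Thus no median can guarantee a factor below $2/\sqrt3$.
\end{example}

\section{A variance inequality for majority balls}\label{sec:variance}

Let $\Sigma_N$ be the set of probability vectors in $\R^N$. For $c_1,\dots,c_N\in\cM$ and $w\in\Sigma_N$ put
\[
V(w)=\min_{x\in\cM}\sum_iw_i\,d(x,c_i)^2 ,
\]
and let $\bary(w)$ denote the minimizer.

\begin{theorem}\label{thm:variance}
Let $c_1,\dots,c_N$ and $v_1,\dots,v_J$ be points of an NPC space. Let $A_1,\dots,A_N\subset\{1,\dots,J\}$, and suppose that some probability measure $\mu$ on $\{1,\dots,J\}$ has $\mu(A_i)>1/2$ for all $i$. Put $r_i=\max_{j\in A_i}d(c_i,v_j)$. Then
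\begin{equation}\label{main}
\sum_iw_ir_i^2\ \ge\ \frac34\,V(w)\qquad\text{for all }w\in\Sigma_N .
\end{equation}
\end{theorem}

Example~\ref{ex:triangle} gives equality. It is not enough that the sets $A_i$ intersect pairwise: the vertices and edge midpoints of a regular tetrahedron give the ratio $2/3$.

\begin{corollary}\label{cor:population}
Every Borel probability measure $P$ on an NPC space admits a point $x$ such that $d(x,c)\le(2/\sqrt3)\,r$ whenever $P(B(c,r))>1/2$.
\end{corollary}

\section{Undefeated points}\label{sec:undefeated}

\subsection{General NPC spaces}

\begin{theorem}\label{thm:undefeated}
Every finite collection of blocks in an NPC space has a $3/4$-undefeated point.
\end{theorem}

In particular, $\min_xr_{\rho,x}=0$ for all $\rho<3/4$.

Undefeated points are good medians. Let $x$ be $\rho$-undefeated for $Z_1,\dots,Z_k$. Then
\begin{equation}\label{ball}
d(x,c)\le r/\sqrt\rho\quad\text{whenever }B(c,r)\text{ contains more than }k/2\text{ of the }Z_j .
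\end{equation}
It suffices to check this for $\rho<1$. Suppose that $r^2<\rho\,d(x,c)^2$, and let $y=\gamma_{1-\rho}$ on the geodesic from $x$ to $c$. By \eqref{CN}, every $Z_j\in B(c,r)$ satisfies
\[
d(y,Z_j)^2\le\rho\,d(x,Z_j)^2+(1-\rho)\bigl(r^2-\rho\,d(x,c)^2\bigr)<\rho\,d(x,Z_j)^2 ,
\]
which is a strict defeat.

Let $\rho^*(\cM)$ be the supremum of those $\rho\le1$ for which every finite collection of blocks in $\cM$ has a $\rho$-undefeated point. Let $C^*(\cM)$ be the infimum of those $C\ge1$ for which every finite list in $\cM$ admits a point $x$ satisfying \eqref{ball} with $Cr$ in place of $r/\sqrt\rho$.

\begin{theorem}\label{thm:dichotomy}
For every NPC space $\cM$,
\[
\bigl(\rho^*(\cM),\,C^*(\cM)\bigr)=
\begin{cases}(1,\,1)&\text{if $\cM$ is a tree},\\ (3/4,\ 2/\sqrt3)&\text{otherwise}.\end{cases}
\]
If $\cM$ is not a tree and $C<2/\sqrt3$, then there are points $Z_1,Z_2,Z_3$ and balls $B(c_i,r)$, $i=1,2,3$, each containing two of these points, such that $\bigcap_iB(c_i,Cr)=\emptyset$.
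\end{theorem}

The lower bound uses a bad proportion of $1/3$. Thus, outside trees, the optimal factor is the same for every bad proportion in $[1/3,1/2)$.

\subsection{Strictly negative curvature}

Theorem~\ref{thm:dichotomy} does not see the size of the curvature, because its lower bound may use very small triangles. The size matters for the ordinary tournament, where $\rho=1$. Recall that a space is CAT$(-\kappa)$ if its triangles are at least as thin as those of the plane of constant curvature $-\kappa$.

\begin{theorem}\label{thm:hyperbolic}
Let $Z_1,\dots,Z_k$ lie in a complete CAT$(-\kappa)$ space, with $\kappa>0$. There is a point $x$ such that
\[
r_{1,x}\le\frac{\log3}{\sqrt\kappa}\qquad\text{and}\qquad d(x,K)\le\frac{\log3}{2\sqrt\kappa}
\]
for every closed convex set $K$ containing more than $k/2$ of the $Z_j$. Both constants are optimal in the plane of curvature $-\kappa$.
\end{theorem}

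The second bound is a dimension-free centerpoint theorem: a ball of fixed radius meets every closed convex set that holds a majority. In particular, $d(x,c)\le r+(\log3)/(2\sqrt\kappa)$ for every majority ball $B(c,r)$.

\section{Geometric-median-of-means}\label{sec:mom}

\subsection{Concentration}

\begin{theorem}\label{thm:concentration}
Let $Z_1,\dots,Z_k$ be independent random elements of a separable NPC space $\cM$, and suppose that $\mathbb P(d(Z_j,\theta)>r)\le p$ for all $j$. Let up to $\ell$ of them be replaced arbitrarily. With probability at least
\[
1-\mathbb P\bigl(\mathrm{Bin}(k,p)\ge k/2-\ell\bigr),
\]
every $\rho$-undefeated point $\hat x$ of the resulting list satisfies $d(\hat x,\theta)\le r/\sqrt\rho$. Such points exist for all $\rho\le3/4$.

Conversely, suppose that $\cM$ is not a tree, $p\ge1/3$ and $C<2/\sqrt3$. For every $k$ and every estimator $\hat x(Z_1,\dots,Z_k)$, there are $\theta$, $r$ and an i.i.d.\ law satisfying the hypothesis for which $\mathbb P(d(\hat x,\theta)>Cr)\ge1/3$.
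\end{theorem}

The binomial tail is the same as in the classical bound for the sample median on the line. The estimator needs no knowledge of $p$, $r$ or $\ell$.

Now let $X_1,\dots,X_n$ be i.i.d.\ with Fr\'echet mean $x^*$ and $\sigma_X^2=\mathbb E\,d(x^*,X_1)^2<\infty$. The \emph{inductive mean} of a block starts at its first point and, at step $i$, moves the fraction $1/i$ of the way to its $i$th point.

\begin{corollary}\label{cor:mom}
Let $\Delta\in(0,1)$ and $k=\lceil2\log(1/\Delta)/\log(16/7)\rceil\le n$. Let $Z_1,\dots,Z_k$ be the inductive means of disjoint blocks of size $m=\lfloor n/k\rfloor$. With probability at least $1-\Delta$, every $\rho$-undefeated point $\hat x$ of $Z_1,\dots,Z_k$ satisfies
\[
d(\hat x,x^*)\le\sigma_X\sqrt{8/(\rho m)} .
\]
\end{corollary}

For $\rho=3/4$ and large $k$ and $m$, this is about $5.1\,\sigma_X\sqrt{\log(1/\Delta)/n}$. The rate itself is known in all NPC spaces from \cite{KPB}, with the constant $11$.

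\begin{remark}
For estimation with $\rho<1$, the tournament should be run on the block estimates and not on the raw blocks. In a Hilbert space $F_j(x)=|x-Z_j|^2+F_j(Z_j)$, and the second term tends to $\sigma_X^2$. The set of $\rho$-undefeated points of the raw blocks therefore does not shrink to $x^*$.
\end{remark}

\subsection{Computation}

We count as one operation an arithmetic step, the evaluation of a distance, or the evaluation of a point $\gamma_t$ on the geodesic between two known points.

\begin{theorem}\label{thm:algorithm}
Let $0<\rho<3/4$ and $\varepsilon=\min\{1,(3/(4\rho))^{1/4}-1\}$. Given blocks with $n\ge2$ points in total, in any NPC space, a $\rho$-undefeated point can be found deterministically in $n^{O(1/\varepsilon^2)}$ operations.
\end{theorem}

Applied with a slightly larger fraction, this computes a $\rho$-geometric-median-of-means in polynomial time for each fixed $\rho<3/4$. For such $\rho$, the estimator in Corollary~\ref{cor:mom} costs $O(n)+k^{O(1/\varepsilon^2)}$ operations. An approximation scheme in fixed Euclidean dimension was given in \cite{ABGH}. Our construction follows the core-set idea of B\u adoiu and Clarkson \cite{BC}; see \cite{GL} for enclosing balls in NPC spaces.

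\section{Concluding remarks}

For a majority vote under the squared distance, no NPC space is harder than the Euclidean plane, and only trees are easier. Our optimality statements concern the voting step. They do not assert that Corollary~\ref{cor:mom} is optimal among all estimators of $x^*$. Sharper sub-Gaussian bounds are given in \cite{LM} for $\R^D$ and in \cite{BLOR} under a lower curvature bound.

We have not determined the optimal factor in general NPC spaces for bad proportions below $1/3$. Nor have we determined the critical fraction for raw blocks under the loss $d^\alpha$ with $\alpha<2$. Finally, the exponent in Theorem~\ref{thm:algorithm} grows as $\rho\to3/4$, and the theorem does not cover $\rho=1$.

\appendix
\section{Proofs of theorems}

\subsection{Some lemmas}

We use the following standard facts about NPC spaces.
\begin{itemize}
\item[(F1)] A continuous function $F$ satisfying \eqref{CN} has a unique minimizer $x_0$, and $F(x)\ge F(x_0)+d(x,x_0)^2$. The projection $\pi$ onto a closed convex set $K$ is $1$-Lipschitz, and $d(x,y)^2\ge d(x,\pi x)^2+d(\pi x,y)^2$ for $y\in K$. The barycenter is $1$-Lipschitz for the Wasserstein distance $W_1$, and it lies in the closed convex hull of the support. See \cite{St}.
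\item[(F2)] The completed tangent cone $T_p\cM$ is an NPC Euclidean cone. In such a cone we write $o$ for the vertex, $|x|=d(o,x)$ and $\ip xy=|x||y|\cos\angle(x,y)$, so that $d(x,y)^2=|x|^2+|y|^2-2\ip xy$. The map $\log_p:\cM\to T_p\cM$ is $1$-Lipschitz, and $|\log_px|=d(p,x)$. Along a geodesic leaving $p$ with velocity $y$, the right derivative of $d(\cdot,x)^2$ is $-2\ip y{\log_px}$. See \cite[Chapter II.3]{BH}.
\item[(F3)] The union of the geodesic lines parallel to a given line is convex. It is isometric to a product $\R\times Y$ in which these lines are the sets $\R\times\{y\}$ \cite[Theorem II.2.14]{BH}.
\item[(F4)] Products, rescalings and ultralimits of NPC spaces are NPC \cite[Chapters II.1 and II.3]{BH}. A family of bounded closed convex sets with the finite intersection property has a common point \cite[Section 2.1]{Ba}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $c_1,\dots,c_N$ lie in an NPC space, let $w\in\Sigma_N$, and put $p=\bary(w)$.
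\begin{enumerate}
\item[(a)] For $u\in\Sigma_N$, $V(u)=\sum_iu_i\,d(p,c_i)^2+O(|u-w|^2)$.
\item[(b)] In an NPC cone, $\sum_iw_i\ip p{c_i}=|p|^2$ and $V(w)=\sum_iw_i|c_i|^2-|p|^2$. Moreover, $p=o$ if and only if $\sum_iw_i\ip y{c_i}\le0$ for all $y$.
\item[(c)] With the weights $w$, the points $\log_pc_i$ have barycenter $o$ and variance $V(w)$.
\item[(d)] If all points of positive weight have the same positive distance from $p$, then $\max_iw_i\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $p$ as a competitor to get the upper bound. For the lower bound, note that $V(u)\ge V(w)+\sum_i(u_i-w_i)\,d(\bary(u),c_i)^2$, and that $d(\bary(u),p)=O(|u-w|)$ by (F1).

Part (b) follows by minimizing $t^2|y|^2-2t\sum_iw_i\ip y{c_i}$ over $t\ge0$.

For (c), the first variation formula gives $\sum_iw_i\ip y{\log_pc_i}\le0$ for all velocities $y$ of geodesics. By homogeneity and density this holds for all $y\in T_p\cM$. Now apply (b).

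For (d), let $r$ be the common distance and move $p$ toward $c_i$ at unit speed. The derivative of the objective is non-negative and at most $2r(1-2w_i)$.
\end{proof}

\begin{lemma}[Splitting off a line]\label{lem:split}
Let $c_1,\dots,c_N$ lie in an NPC cone $\cT$. Suppose that $\xi=\bary(u)\ne o$, and put $e=\xi/|\xi|$. There are an NPC space $Y$ and a $1$-Lipschitz map $\cT\to\R\times Y$ whose first coordinate is $x\mapsto\ip ex$ and which preserves the variance $V(u)$.
\end{lemma}

\begin{proof}
We use $\log_\xi$, which preserves $V(u)$ by Lemma~\ref{lem:basic}(c). The ray through $\xi$ has two unit directions $e^\pm$ at $\xi$, and they span a line in $T_\xi\cT$. Its Busemann functions are $\beta^\pm=-\ip{e^\pm}{\cdot}$, and $\beta^++\beta^-\ge0$. Differentiating $d(te,x)^2=t^2-2t\ip ex+|x|^2$ at $t=|\xi|$ gives
\[
\ip{e^\pm}{\log_\xi x}=\pm\bigl(\ip ex-|\xi|\bigr).
\]
So the image of $\log_\xi$ lies in the closed set $\{\beta^++\beta^-=0\}$.

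Let $y$ be in this set, and let $y_t^\pm$ be the unit-speed rays from $y$ asymptotic to the two ends of the line. Then $\beta^+(y_t^+)=\beta^+(y)-t$, while $\beta^+(y_t^-)\ge-\beta^-(y_t^-)=\beta^+(y)+t$. Hence $d(y_t^+,y_t^-)=2t$, and the two rays form a parallel line. Conversely, $\beta^++\beta^-$ vanishes on every parallel line by (F3). Thus the set is $\R\times Y$, and the first coordinate may be taken to be $|\xi|-\beta^+$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:variance}}

The multipliers below play the role of stresses in the theory of tensegrity frameworks \cite{Con}. The transposition in Step 6 is a weighted form of Ryser's argument for symmetric designs \cite{Ry}.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
\emph{Step 1: a minimal counterexample.}
Suppose that the theorem fails, and let $N\ge2$ be the smallest number of sets in a counterexample, over all NPC spaces.

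The $\mu$-average of the $J$ vectors $(1\{j\in A_i\}-1/2)_{i\le N}$ has positive entries. By Carath\'eodory's theorem for cones, it is a non-negative combination of at most $N$ of them. Normalize the coefficients to get a new $\mu$, and discard the other indices $j$. Also discard any $j$ that lies in no $A_i$. This does not increase any $r_i$. We may therefore assume that
\begin{equation}\label{few}
J\le N .
\end{equation}

From now on the sets $A_i$ are fixed. A \emph{configuration} $X$ is a choice of an NPC space and of points $c_i,v_j$ in it. We write $D_{ji}=D_{ji}(X)=d(v_j,c_i)^2$, and $V_X$ for its variance function. By the minimality of $N$,
\begin{equation}\label{boundary}
\text{\eqref{main} holds for every configuration whenever some }w_i=0 .
\end{equation}
The sets $A_i$ intersect pairwise, so
\begin{equation}\label{pairwise}
d(c_i,c_l)\le r_i+r_l .
\end{equation}
Hence $V_X(w)\le\sum_{i,l}w_iw_l\,d(c_i,c_l)^2\le4\sum_iw_ir_i^2$. Let $R$ be the infimum of $\sum_iw_ir_i^2/V_X(w)$ over all pairs $(X,w)$ with $V_X(w)>0$. Then $1/4\le R<3/4$. Put $h=\sqrt{1-R}$, so that $h>1/2$.

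\medskip
\emph{Step 2: a regularized extremal configuration.}
For an integer $s\ge20$ put
\[
\varphi(t)=t+\frac{t(1-t)}s,\qquad
L_i=\Bigl(\sum_{j\in A_i}|D_{ji}|^s\Bigr)^{1/s},\qquad
E_s(D,w)=\sum_i\varphi(w_i)L_i .
\]
The function $E_s$ is non-decreasing in each $D_{ji}\ge0$, and
\[
\sum_iw_ir_i^2\le E_s\le(1+1/s)J^{1/s}\sum_iw_ir_i^2 .
\]
Let $R_s$ be the infimum of $E_s/V_X$. Then $R_s\to R$, and we take $s$ so large that $R_s<3/4$.

Consider a configuration for which $E_s/V_X<3/4$ at some weight vector. All $L_i$ are positive, since $r_l=0$ and \eqref{pairwise} would give $V_X(w)\le\sum_iw_ir_i^2$ for every $w$. So $V_X/E_s$ attains its maximum $1/\theta$ at some $w\in\Sigma_N$, with $\theta<3/4$. By \eqref{boundary}, all $w_i$ are positive.

Rescale so that $V_X(w)=1$, and put $p=\bary(w)$ and $d_i=d(p,c_i)$. By Lemma~\ref{lem:basic}(a) and optimality, $\varphi'(w_i)L_i-\theta d_i^2$ does not depend on $i$. Averaging with the weights $w_i$ identifies its value:
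\begin{equation}\label{stationary}
\varphi'(w_i)L_i-\theta d_i^2=-\frac1s\sum_lw_l^2L_l\in[-1/s,0].
\end{equation}
Since $\varphi'\ge1-1/s$, we get $r_i\le0.9\,d_i$. Then \eqref{pairwise} gives $d_i-d_l\le0.9(d_i+d_l)$, that is, $d_i\le19d_l$. As $\sum_iw_id_i^2=1$, it follows that
\begin{equation}\label{bounded}
1/19\le d_i\le19,\qquad d(p,v_j)\le37 .
\end{equation}

Choose a minimizing sequence normalized in this way, and take its ultralimit with the barycenters as base points. Distances and weights pass to the limit. So does the minimizing property of the base point, and hence the variance. Thus $R_s$ is attained by some pair $(X,w)$.

Apply $\log_p$ to $X$. This preserves $V_X(w)$ and increases no distance, so we again have a minimizer. We may therefore assume that $X$ lies in an NPC cone, that $\bary(w)=o$ and $V_X(w)=1$, and that \eqref{stationary} and \eqref{bounded} hold with $\theta=R_s$.

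Define the multipliers
\[
\omega_{ji}=\frac{\partial E_s}{\partial D_{ji}}=\varphi(w_i)\,(D_{ji}/L_i)^{s-1}\,1\{j\in A_i\},\qquad q_j=\sum_i\omega_{ji}.
\]
Let $X'$ be any configuration. The product of $X$ with $X'$ rescaled by $\sqrt\varepsilon$ has squared distances $D+\varepsilon D(X')$ and variance $V_X+\varepsilon V_{X'}$. Differentiating at $\varepsilon=0$ gives
\begin{equation}\label{valid-s}
\sum_{j,i}\omega_{ji}D_{ji}(X')\ge R_sV_{X'}(w).
\end{equation}

\medskip
\emph{Step 3: the multipliers form a design.}
For $f\in\R^N$ put $\bar f_j=\sum_i\omega_{ji}f_i/q_j$, with $\bar f_j=0$ if $q_j=0$. Define the bilinear form
\[
\Gamma(g,f)=\sum_{j,i}\omega_{ji}\,g_i(f_i-\bar f_j)-R_s\Cov_w(g,f).
\]
We claim that $\Gamma=0$.

Fix a non-zero $\lambda\in\R^N$ with $\sum_i\lambda_i=0$. For small $t>0$ put $u=w+t\lambda$ and $\xi_t=\bary(u)$. By \eqref{stationary} and Lemma~\ref{lem:basic}(b),
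\[
0\le E_s(D,u)-R_sV_X(u)=R_s|\xi_t|^2-\frac{t^2}s\sum_i\lambda_i^2L_i .
\]
Hence $|\xi_t|\ge\tau t$ for some $\tau>0$ independent of $t$. This is the purpose of the concavity of $\varphi$: the barycenter cannot stick to the vertex.

Put $e_t=\xi_t/|\xi_t|$, $g_i^t=\ip{e_t}{c_i}$ and $z_j^t=\ip{e_t}{v_j}$. Lemma~\ref{lem:basic}(b) gives $\sum_iu_ig_i^t=|\xi_t|$ and $\sum_iw_ig_i^t\le0$. Therefore $\sum_i\lambda_ig_i^t\ge\tau$.

Map the configuration into $\R\times Y$ by Lemma~\ref{lem:split}. For $\varepsilon\in\R$, add $\varepsilon f_i$ to the first coordinate of $c_i$ and $\varepsilon\bar f_j$ to that of $v_j$. The new configuration has squared distances at most
\[
D_{ji}^{t,\varepsilon}=D_{ji}+2\varepsilon(g_i^t-z_j^t)(f_i-\bar f_j)+\varepsilon^2(f_i-\bar f_j)^2 .
\]
Variances add over the factors of a product. The definition of $R_s$ and the monotonicity of $E_s$ thus give
\[
E_s(D^{t,\varepsilon},u)\ge R_s\bigl\{V_X(u)+2\varepsilon\Cov_u(g^t,f)+\varepsilon^2\Cov_u(f,f)\bigr\}.
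\]
Let $t\to0$ along a sequence on which the bounded vectors $g^t,z^t$ converge to $g,z$. The limiting inequality holds for every real $\varepsilon$, with equality at $\varepsilon=0$. So the two sides have the same derivative at $0$. The terms containing $z_j$ cancel, because $\sum_i\omega_{ji}(f_i-\bar f_j)=0$. We obtain
\[
\Gamma(g,f)=0\ \text{ for all }f,\qquad \sum_i\lambda_ig_i>0 .
\]
The kernel of $\Gamma$ contains the constant vectors, and we have shown that it is not orthogonal to any non-zero $\lambda$ with zero sum. It is therefore all of $\R^N$. Written out, with the terms having $q_j=0$ omitted,
\begin{equation}\label{design-s}
\sum_j\frac{\omega_{ji}\omega_{jl}}{q_j}=\delta_{il}\sum_j\omega_{ji}-R_s(\delta_{il}w_i-w_iw_l).
\end{equation}

\medskip
\emph{Step 4: removing the regularization.}
Let $s\to\infty$ along an ultrafilter, using \eqref{bounded}, and keep the same letters for the limits. We have $V_X(w)=1$, and \eqref{stationary} gives $r_i^2=Rd_i^2>0$. Thus $\sum_iw_ir_i^2=R<3/4$, and all $w_i$ are positive by \eqref{boundary}.

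Before passing to the limit, H\"older's inequality gives
\[
1\le\sum_{j\in A_i}(D_{ji}/L_i)^{s-1}\le J^{1/s}.
\]
So in the limit $\sum_j\omega_{ji}=w_i$. Also, $\omega_{ji}>0$ only if $D_{ji}=r_i^2$.

Discard the indices with $q_j=0$. Their terms in \eqref{design-s} are at most $q_j$ and vanish in the limit. Put
\[
a_{ji}=\omega_{ji}/q_j,\qquad b_{ji}=\omega_{ji}/w_i,
\]
so that $\sum_ia_{ji}=1$ and $\sum_jb_{ji}=1$. Then \eqref{design-s} and \eqref{valid-s} become
\begin{gather}
\sum_jb_{ji}a_{jl}=h^2\delta_{il}+Rw_l,\label{design}\\
\sum_{j,i}\omega_{ji}D_{ji}(X')\ge R\,V_{X'}(w)\quad\text{for every configuration }X'.\label{valid}
\end{gather}
Equality holds in \eqref{valid} for $X'=X$.

Apply $\log_p$ once more. By \eqref{valid}, no distance with $\omega_{ji}>0$ can decrease. So we may assume that $X$ lies in a cone, that $\bary(w)=o$ and $\sum_iw_i|c_i|^2=1$, and that $D_{ji}=R|c_i|^2$ whenever $\omega_{ji}>0$. The last condition reads
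\begin{equation}\label{contact}
2\ip{v_j}{c_i}=|v_j|^2+h^2|c_i|^2\qquad\text{if }\omega_{ji}>0 .
\end{equation}

\medskip
\emph{Step 5: all $a_{ji}$ and $b_{ji}$ are at most $1/2$.}
Moving $v_j$ does not change the variance. By \eqref{valid}, $v_j$ is therefore the barycenter of the $c_i$ with the weights $a_{ji}$.

Next replace one point $c_i$ by a point $c$. The barycenter moves by at most $w_i\,d(c,c_i)$, by (F1). Lemma~\ref{lem:basic}(b) and \eqref{valid} show that
\[
\psi(c):=\sum_jb_{ji}\,d(c,v_j)^2-R|c|^2\ \ge\ \psi(c_i)-d(c,c_i)^2 .
\]
Expanding the squares gives $\psi(c)=h^{-2}\sum_jb_{ji}\,d(h^2c,v_j)^2+\text{const}$, so $\psi$ is convex. The quadratic lower bound then forces $c_i$ to minimize $\psi$. Thus $h^2c_i$ is the barycenter of the $v_j$ with the weights $b_{ji}$.

Average \eqref{contact} with these two sets of weights and use Lemma~\ref{lem:basic}(b). This gives
\[
|v_j|^2=h^2\sum_ia_{ji}|c_i|^2,\qquad h^2|c_i|^2=\sum_jb_{ji}|v_j|^2 .
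\]
With \eqref{design}, we get $|c_i|^2=h^2|c_i|^2+R$. Hence $|c_i|=1$ and $|v_j|=h$. By \eqref{contact}, whenever $\omega_{ji}>0$,
\[
d(v_j,c_i)^2=R,\qquad d(v_j,h^2c_i)^2=h^2R .
\]
Lemma~\ref{lem:basic}(d) now gives $a_{ji}\le1/2$ and $b_{ji}\le1/2$.

\medskip
\emph{Step 6: transposing the design.}
Put $S_{ji}=\omega_{ji}/\sqrt{q_jw_i}$, $\mathbf w=(\sqrt{w_i})_i$ and $\mathbf q=(\sqrt{q_j})_j$. Then $S\mathbf w=\mathbf q$ and $S^\top\mathbf q=\mathbf w$. Identity \eqref{design} says that
\[
S^\top S=h^2I+R\,\mathbf w\mathbf w^\top .
\]
So $S$ has rank $N$. By \eqref{few}, it is square and invertible. Consequently
\[
SS^\top=S(S^\top S)S^{-1}=h^2I+R\,\mathbf q\mathbf q^\top .
\]
The off-diagonal entries give $\sum_ia_{ji}a_{j'i}/w_i=R$ for $j\ne j'$.

Fix $i$, and let $a\ge a'$ be the two largest entries of $(a_{ji})_j$. The last identity gives $aa'\le Rw_i$. On the other hand, \eqref{design} and $b_{ji}\le1/2$ give
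\[
h^2+Rw_i=\sum_jb_{ji}a_{ji}\le\frac{a+a'}2 .
\]
Since $a,a'\le1/2$, we conclude that
\[
h^2\le\frac{a+a'}2-aa'=\frac14-\Bigl(\frac12-a\Bigr)\Bigl(\frac12-a'\Bigr)\le\frac14 .
\]
This contradicts $h>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:population}]
By (F4), it suffices to treat finitely many balls $B(c_i,r_i)$ of mass greater than $1/2$. Partition $\cM$ according to membership in these balls. Choose a point $v_j$ in each non-empty cell and give it the mass of that cell. Theorem~\ref{thm:variance} shows that $V(w)-\frac43\sum_iw_ir_i^2\le0$ on $\Sigma_N$.

Let $w$ maximize the left side, and move $w$ toward the $i$th vertex of $\Sigma_N$. By Lemma~\ref{lem:basic}(a), $d(\bary(w),c_i)^2-\frac43r_i^2$ is at most the maximum value. It is therefore non-positive for every $i$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:undefeated}}

One fixed point argument serves for Theorems~\ref{thm:undefeated} and~\ref{thm:hyperbolic}.

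\begin{lemma}\label{lem:fixed}
Let $F_1,\dots,F_k:\cM\to[0,\infty)$ be continuous and satisfy \eqref{CN}. Suppose that they are bounded on some ball $B$ and are not increased by the projection onto $B$. Let $0<\rho\le1$. Suppose that for every $p\in\cM$ there are $y_1,\dots,y_k\in T_p\cM$ such that, for all $c$ and $j$,
\begin{equation}\label{angle}
F_j(c)<\rho F_j(p)\quad\Longrightarrow\quad\ip{\log_pc}{y_j}>\tfrac12\,|\log_pc|\,|y_j| .
\end{equation}
Then there is $p\in\cM$ such that no $c$ satisfies $F_j(c)<\rho F_j(p)$ for more than $k/2$ indices.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_N$ be all the subsets of $\{1,\dots,k\}$ of size greater than $k/2$. Let $\Lambda$ bound the $F_j$ on $B$. For $t\in[0,\Lambda]^k$, the function
\[
x\mapsto\max_{j\in A_i}\{F_j(x)-\rho t_j\}
\]
satisfies \eqref{CN}. It has a unique minimizer $c_i(t)$, which lies in $B$. Let $\nu_i(t)\ge0$ be the negative part of its minimum value. The function $\nu_i$ is continuous. So is $c_i$, since (F1) gives $d(c_i(t),c_i(t'))^2\le2\|t-t'\|_\infty$.

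Let $p(t,w)\in B$ be the barycenter of the $c_i(t)$ with weights $w$. By Brouwer's theorem, the continuous map
\[
(t,w)\mapsto\left(\bigl(F_j(p(t,w))\bigr)_j,\ \Bigl(\frac{w_i+\nu_i(t)}{1+\sum_l\nu_l(t)}\Bigr)_i\right)
\]
of $[0,\Lambda]^k\times\Sigma_N$ has a fixed point $(t,w)$. Put $p=p(t,w)$, so that $t_j=F_j(p)$. If all $\nu_i(t)$ vanish, then $p$ is the required point.

Otherwise $w$ is proportional to $\nu(t)$. Keep only the indices with $w_i>0$. For these, $F_j(c_i(t))<\rho F_j(p)$ for all $j\in A_i$. By \eqref{angle}, the vectors $\log_pc_i(t)$ and $y_j$ are then non-zero, and their unit directions satisfy $\ip{\hat c_i}{\hat y_j}>1/2$. Hence
\[
d(\hat c_i,\hat y_j/2)^2<3/4\qquad\text{for }j\in A_i .
\]
Give $\hat c_i$ a weight proportional to $w_i\,d(p,c_i(t))$. By Lemma~\ref{lem:basic}(b) and (c), the $\hat c_i$ then have barycenter $o$ and variance $1$. This contradicts Theorem~\ref{thm:variance} in $T_p\cM$.
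\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undefeated}]
Take for $B$ a ball containing all the data. Given $p$, let $y_j$ be the barycenter of the points $\log_pX$, $X\in\cB_j$. By Lemma~\ref{lem:basic}(b), their variance is $F_j(p)-|y_j|^2\ge0$. Since $\log_p$ is $1$-Lipschitz, (F1) gives
\[
F_j(c)\ge d(\log_pc,y_j)^2+F_j(p)-|y_j|^2 .
\]
If $F_j(c)<\frac34F_j(p)$, it follows that $d(\log_pc,y_j)^2<\frac34|y_j|^2$. Equivalently,
\[
2\ip{\log_pc}{y_j}>|\log_pc|^2+\tfrac14|y_j|^2 .
\]
The right side is at least $|\log_pc|\,|y_j|$. So Lemma~\ref{lem:fixed} applies with $\rho=3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
By \eqref{ball}, $C^*\le(\rho^*)^{-1/2}$.

Let $\cM$ be a tree. Let $Z_j$ minimize $F_j$, and let $x$ minimize $\sum_jd(x,Z_j)$. A minimizer exists in the compact subtree spanned by the $Z_j$. Fix $y\ne x$. At most $k/2$ of the geodesics $[x,Z_j]$ share an initial segment with $[x,y]$, since otherwise moving $x$ toward $y$ would decrease the sum. For the other indices, $x\in[Z_j,y]$, and convexity gives $F_j(x)\le F_j(y)$. So $x$ is $1$-undefeated, and $\rho^*=C^*=1$.

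Now suppose that $\cM$ contains a topological circle $S$. In view of Theorem~\ref{thm:undefeated}, it suffices to prove the last assertion of the theorem.

The geodesics from a fixed point to $S$ form a compact set $K$ in which $S$ is null-homotopic. If $K$ had topological dimension at most one, the identity of $S$ would extend to a map $K\to S$ \cite[Theorem VI.4]{HW}, which is impossible. So $K$ has dimension at least two. Kleiner \cite[Theorem A]{Kl} proved that an NPC space with such a compact subset admits, for every $\varepsilon>0$, a $(1+\varepsilon)$-bi-Lipschitz embedding of an open subset of the Euclidean plane.

Restrict such an embedding to a closed disc, and rescale so that this is the unit disc. Let $c_i,Z_j$ be the images of the points in Example~\ref{ex:triangle}, and put $r=(1+\varepsilon)\sqrt3/2$. Each $B(c_i,r)$ contains two of the $Z_j$.

Suppose that the three balls $B(c_i,Cr)$ had a common point for every $\varepsilon$. In an ultralimit as $\varepsilon\to0$, we would obtain an isometric copy of the unit disc and a point within $C\sqrt3/2<1$ of the three cube roots of unity. The copy is closed and convex. Projecting the point onto it contradicts Example~\ref{ex:triangle}.
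\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyperbolic}]
Rescale so that $\kappa=1$, and in this proof put $F_j=2\cosh d(\cdot,Z_j)$. This function satisfies \eqref{CN}, because $2\cosh t-t^2$ is convex and non-decreasing on $[0,\infty)$.

We check \eqref{angle} with $\rho=\sqrt3/2$ and $y_j=\log_pZ_j$. Put $s=d(p,c)$ and $t=d(p,Z_j)$. If the conclusion of \eqref{angle} fails, comparison with the hyperbolic law of cosines gives
\[
\cosh d(c,Z_j)\ge\cosh s\cosh t-\tfrac12\sinh s\sinh t
\ge\bigl(\cosh s-\tfrac12\sinh s\bigr)\cosh t\ge\tfrac{\sqrt3}2\cosh t .
\]
So \eqref{angle} holds. Let $x$ be the point given by Lemma~\ref{lem:fixed}, and note that $\cosh(\frac12\log3)=2/\sqrt3$.

Suppose that $d(y,Z_j)\le d(x,Z_j)$ for a majority of the indices, and let $c$ be the midpoint of $[x,y]$. For these indices, hyperbolic comparison gives
\[
\cosh d(c,Z_j)\le\frac{\cosh d(x,Z_j)+\cosh d(y,Z_j)}{2\cosh(d(x,y)/2)}\le\frac{\cosh d(x,Z_j)}{\cosh(d(x,y)/2)} .
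\]
By the choice of $x$, $\cosh(d(x,y)/2)\le2/\sqrt3$. Thus $r_{1,x}\le\log3$.

Next let $K$ be closed and convex and contain a majority, and let $c$ be the projection of $x$ onto $K$. For $Z_j\in K$, the angle at $c$ between $x$ and $Z_j$, when defined, is at least $\pi/2$. Hence $\cosh d(x,Z_j)\ge\cosh d(x,c)\cosh d(c,Z_j)$. Again the choice of $x$ gives $d(x,c)\le\frac12\log3$.

For sharpness, take the vertices of an equilateral hyperbolic triangle with circumradius $t$. Its inradius $\varrho$ satisfies $\tanh\varrho=\frac12\tanh t$, so $\varrho\to\frac12\log3$ as $t\to\infty$. The largest distance to the three side lines is a convex function that is invariant under the rotations of the triangle. It is therefore minimized at the center. Thus every $x$ is at distance at least $\varrho$ from some side line. That line is convex and contains two vertices. The reflection of $x$ in it defeats $x$ by fraction $1$, so $r_{1,x}\ge2\varrho$.
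\end{proof}

\subsection{Proofs for Section~\ref{sec:mom}}

\begin{proof}[Proof of Theorem~\ref{thm:concentration} and Corollary~\ref{cor:mom}]
The number of original $Z_j$ outside $B(\theta,r)$ is stochastically dominated by $\mathrm{Bin}(k,p)$. If it is less than $k/2-\ell$, the ball contains a majority of the modified list. Now apply \eqref{ball} and Theorem~\ref{thm:undefeated}.

For the converse, sample uniformly from the three points in Theorem~\ref{thm:dichotomy}. The hypothesis holds for each choice $\theta=c_i$. The three events $\{d(\hat x,c_i)>Cr\}$ cover the sample space, so one of them has probability at least $1/3$.

For the corollary, Sturm \cite[Theorem 4.7 and its proof]{St} shows that $\mathbb E\,d(Z_j,x^*)^2\le\sigma_X^2/m$. By Markov's inequality we may take $r^2=8\sigma_X^2/m$ and $p=1/8$. Chernoff's bound gives
\[
\mathbb P\bigl(\mathrm{Bin}(k,p)\ge k/2\bigr)\le\bigl(4p(1-p)\bigr)^{k/2}=(7/16)^{k/2}\le\Delta .\qedhere
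\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $X_1,\dots,X_n$ be all the points in the blocks. Consider the walks that start at some $X_l$ and make at most $4/\varepsilon^2$ steps of a common length $\eta$. Each step goes along the geodesic toward a data point at distance at least $\eta$. The allowed lengths are $\eta=2^{-a}d(X_l,X_i)$, where $i\le n$ and $a$ is an integer with $0\le a\le\log_2(4/\varepsilon^2)$. The set $\cC$ of endpoints can be listed in $n^{O(1/\varepsilon^2)}$ operations.

We claim that for every $y\in\cM$ there is $x\in\cC$ with
\begin{equation}\label{dominate}
d(x,X_i)\le(1+\varepsilon)\,d(y,X_i)\qquad\text{for all }i .
\end{equation}
Let $X_l$ be a data point nearest to $y$, and put $\delta=d(y,X_l)$. If $x=X_l$ satisfies \eqref{dominate}, we are done. Otherwise it violates \eqref{dominate} for some $i$, and the triangle inequality gives
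\[
\tfrac\varepsilon2\,d(X_l,X_i)<\delta<d(X_l,X_i).
\]
So there is an allowed length $\eta\in(\varepsilon\delta/2,\varepsilon\delta]$.

Start at $X_l$. While the current point $x$ violates \eqref{dominate} for some $i$, step toward $X_i$. The new point is the projection of $x$ onto $B(X_i,d(x,X_i)-\eta)$, and this ball contains $y$. By (F1), each step decreases $d(x,y)^2$ by at least $\eta^2$. The walk therefore stops within $\delta^2/\eta^2<4/\varepsilon^2$ steps, which proves the claim.

The algorithm compares all pairs in $\cC$. It returns a point of $\cC$ that no member of $\cC$ strictly defeats by fraction $(1+\varepsilon)^2\rho$.

Such a point exists. Let $p$ be $3/4$-undefeated, and use \eqref{dominate} to find $x\in\cC$ with $F_j(x)\le(1+\varepsilon)^2F_j(p)$ for all $j$. A strict defeat of $x$ by fraction $(1+\varepsilon)^2\rho$ would be a strict defeat of $p$ by fraction $(1+\varepsilon)^4\rho\le3/4$.

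Finally, the output is $\rho$-undefeated. If some $y\in\cM$ strictly defeated it by fraction $\rho$, then the member of $\cC$ assigned to $y$ by \eqref{dominate} would strictly defeat it by fraction $(1+\varepsilon)^2\rho$.
\end{proof}

\end{document}
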